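# Privacy Leakage under Feedback: A Square-Root Law for Monotone Step Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eavesdropper who reads a noisy sensor in an apartment can estimate when the occupant arrived. Alisic, Molinari, Paré and Sandberg bounded the variance of such estimates in open loop. We ask how much larger feedback can make the error, and at what regulation cost. The model is a stable continuous-time linear system with nonzero static gain, white measurement noise of intensity $\sigma^2$, an arrival time uniform on $[0,N]$, and an ideal actuator that the eavesdropper cannot observe. With one sensor, every deterministic controller leaves the mean squared error bounded in $N$. A controller with a secret key raises it to at least $(1-o(1))N^2\sqrt{\Delta/135}$ at a quadratic cost only $\sigma^2\Delta$ above the optimum, for $N^{-2}\ln^4N\ll\Delta\ll1$. If the step response is monotone, this is optimal, including the constant. A large $\Delta$, independent of $N$, gives any fraction below one of the prior variance $N^2/12$. With a second, secure sensor of nonzero gain and any fixed noise level, the cost-optimal controller attains the prior variance asymptotically.

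## I. Introduction

The sensors that let a building regulate its climate also record when people come and go. Alisic et al. [1] model an arrival as a step input to a linear system observed in Gaussian noise. They measure privacy by the variance of the estimated change time and bound it with the Hammersley–Chapman–Robbins inequality. For unbiased estimators and a stable system with nonzero static gain, their bound stays bounded as the window grows. They note that added noise raises the controller's cost, but their analysis is in open loop.

The same authors later traded steady-state cost against this bound by choosing the direction of a multivariable step [2]. Russo and Proutiere [3] design randomized policies that reduce a Kullback–Leibler (KL) rate of leakage. Their controller is told the change time, whereas ours must learn it from the sensor that the attacker reads. Privacy filters and quantizers have been designed jointly with the controller in [4], [5], and actuators have been used to fake occupancy in [6].

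This paper determines, for monotone step responses in continuous time, the leading term of the largest estimation error that a small excess regulation cost can buy. We assume an ideal, unobserved actuator and allow all bounded nonlinear randomized controllers. An error of order $N^2$ turns out to require only a constant excess cost. Corrupting a measurement shared by the attacker and a deterministic controller requires a cost of at least order $N$ for the same error. We are not aware of earlier matching bounds for this trade-off.

Square-root laws are known in covert communication [7] and covert control [8], where a KL budget limits throughput or reward. Ours has the same origin, since excess cost equals a KL divergence by a known identity of mismatched filtering [9], [10]. The new step is to convert that divergence into the attacker's error, in both directions. The proofs borrow ideas from influence bounds for monotone functions [11] and from noise sensitivity [12].

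Section II describes the attack and the defense, and Section III states the problem. Section IV gives the results, Section V applies them to the example, and Section VI concludes. The longer proofs are in the Appendix.

## II. Motivating Example

### A. A Regulated Apartment

An occupant arrives at time $\theta$. The effect on the temperature is $Cx_t$, where
$$\dot x_t=Ax_t+B\,\mathbf 1\{t\ge\theta\},\qquad x_0=0.$$
Thus $Cx_t=s(t-\theta)$, where $s$ is the scalar step response, extended by zero to negative times. Throughout, $A$ is Hurwitz and the static gain $g=-CA^{-1}B$ is nonzero.

The climate system lowers the temperature by an amount $w_t$. The sensor reports
$$dy_t=\big(s(t-\theta)-w_t\big)\,dt+\sigma\,de_t,\qquad y_0=0,\quad 0\le t\le N,\tag{1}$$
where $\sigma>0$ and $e$ is a standard Brownian motion independent of $\theta$. With $w=0$, this is the continuous-time version of the model in [1]. The actuator is ideal, in that the controller sets $w_t$ directly.

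### B. Attack Model

The attacker reads the whole path $y$ and knows the model and the control law. As in [1], only this sensor is compromised. In particular, the attacker does not observe $w$.

### C. A Privacy Leak

The controller knows its own actions, so it knows the open-loop record
$$z_t=y_t+\int_0^tw_v\,dv=\int_0^ts(v-\theta)\,dv+\sigma e_t.$$
Under a prior $\mu$ for $\theta$, its best estimate of the disturbance is
$$m^\mu_t(z)=\frac{\int s(t-u)L_t(u,z)\,\mu(du)}{\int L_t(u,z)\,\mu(du)},\tag{2}$$
where
$$\sigma^2\ln L_t(u,z)=\int_0^ts(v-u)\,dz_v-\frac12\int_0^ts(v-u)^2\,dv.$$

With the correct prior, the choice $w=m^\mu(z)$ makes $y/\sigma$ a Brownian motion, so the sensor shows no step. This gives no privacy. The attacker can run a copy of the controller and recover $z$.

### D. Defender Model

The defender can prevent this replay by using a secret, slightly wrong prior. Put
$$f(t)=\tfrac12(1-t)^2,\qquad \chi(t)=\sqrt{45}\,\big(f(t)-\tfrac16\big).$$
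On $[0,1]$, the function $\chi$ has mean zero and mean square one. For $|r|<1/\sqrt5$, let $\mu_r$ have density $(1+r\chi(u/N))/N$ on $[0,N]$. The controller fixes $a<1/\sqrt5$, draws one secret number, and applies
$$w=m^{\mu_R}(z),\qquad R\sim\mathrm{Unif}[-a,a].\tag{3}$$

Informally, an arrival that is being compensated looks like a large excursion of the noise. Two nearby keys sometimes disagree about which excursion was the arrival, and the two candidates are then far apart. Disagreement has probability of order $a$, while the cost is of order $a^2$.

## III. Problem Formulation

Let $\theta$ be uniform on $[0,N]$. A *controller* consists of a secret random key $R$, independent of $(\theta,e)$, and a bounded, progressively measurable functional $w_t(R,y)$. By Girsanov's theorem, (1) has a unique weak solution. The cost and the privacy are
$$J=\mathbb E\int_0^N\big(s(t-\theta)-w_t\big)^2dt,\qquad V=\inf_\psi\mathbb E\big(\psi(y)-\theta\big)^2.$$
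Thus $V$ is the least variance plus squared bias of any estimator, averaged over $\theta$. The constant guess $N/2$ shows that $V\le N^2/12$. Let $J_N^*$ be the least cost of any controller.

**Problem 1.** Determine
$$V_N(\Delta)=\sup\{V:\ J\le J_N^*+\sigma^2\Delta\}.$$

**Remark 1.** The budget $\Delta$ is dimensionless. It is a total for the whole window, not an allowance per unit time.

## IV. Main Results

The first theorem addresses small budgets.

**Theorem 1.** *Consider (1) with $A$ Hurwitz and $g\ne0$. There are an absolute constant $c$ and a number $N_0$, depending on $s$ and $\sigma$, such that the following hold for $N\ge N_0$ and $0<\Delta\le1$.*

*(a) A controller of the form (3) gives*
$$\frac{V_N(\Delta)}{N^2}\ge\sqrt{\frac{\Delta}{135}}-c\Big(\Delta^{2/3}+\frac{\ln^2N}{N}\Big).$$

*(b) If $s$ is monotone, then*
$$\frac{V_N(\Delta)}{N^2}\le\sqrt{\frac{\Delta}{135}}+c\Big(\Delta^{2/3}+\frac{\ln^2N}{N}\Big).$$

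*Proof.* Given in Appendix B. ∎

For a stable one-state system, $s(t)=g(1-e^{-\alpha t})$ is monotone. A polynomially large error then has a vanishing price.

**Corollary 1.** *For a stable one-state system with $g\neq0$ and fixed $1<\gamma<2$, the infimum of $J-J_N^*$ over controllers with $V\ge N^\gamma$ is $(135+o(1))\,\sigma^2N^{2\gamma-4}$.*

*Proof.* Insert $\Delta=(135\pm\varepsilon)N^{2\gamma-4}$ in Theorem 1. Both remainders are $o(N^{\gamma-2})$. ∎

A large constant budget makes the sensor almost useless under squared error.

**Theorem 2.** *If $A$ is Hurwitz and $g\neq0$, then*
$$\lim_{\Delta\to\infty}\ \liminf_{N\to\infty}\ V_N(\Delta)/N^2=1/12.$$

*Proof.* Given in Appendix C. ∎

### A. Measurement Noise

The next proposition supplies the benchmarks for these results. Part (b) is the classical bounded risk of change-point estimation [13].

**Proposition 1.** *For large $N$, with constants depending only on $s$ and $\sigma$:*

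*(a) $J_N^*=2\sigma^2\ln N+O(\ln\ln N)$.*

*(b) Every controller without a key has $V=O(1)$.*

*(c) In any scheme where the attacker's observation determines $w$, the least mean squared error is $O(N(J+1))$.*

*Proof.* Given in Appendix A. ∎

Part (c) covers noise of any distribution or color that is added to a measurement read by both the attacker and a deterministic controller. Such a defense pays at least order $N$ for an error of order $N^2$. By (a) and Theorem 1, a secret key achieves this error with a relative cost increase of $O(1/\ln N)$.

### B. System Dynamics and Sampling

In [1], privacy depends on the poles and the gain. Neither appears in the leading term of Theorem 1. They enter only through $N_0$.

The controller (3) can also be approximated with sampled data or a lagging actuator.

**Proposition 2.** *Fix $N$ and a controller $w$ of the form (3). Form $w^{(k)}$ in either of two ways:*

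- *sample $y$ with period $N/k$, evaluate $w$ at each sampling instant on the linearly interpolated samples, and hold that value;*
- *pass $w(R,y)$ through a unit-gain first-order lag with time constant $1/k$.*

*Then the cost and privacy of $w^{(k)}$ converge to those of $w$ as $k\to\infty$.*

*Proof.* By (2) and Lemma 1 in the Appendix, $w$ is bounded, continuous in $t$, and Lipschitz in $y$. So $w^{(k)}_t(r,y)\to w_t(r,y)$ boundedly. The KL divergence between the two laws of $(\theta,R,y)$ is $\mathbb E\int(w^{(k)}-w)^2dt/(2\sigma^2)\to0$. The laws therefore converge in total variation, and both losses are bounded. ∎

### C. Sensor Design

The defender in [1] can secure one of two sensor types. Suppose the controller also reads a secure sensor, on which the effect of the actuator is known. It then has a second open-loop record
$$\bar z_t=\int_0^t\bar s(v-\theta)\,dv+\bar\sigma\bar e_t,$$
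where $\bar e$ is a Brownian motion independent of $(\theta,e)$.

**Theorem 3.** *Let $s$ and $\bar s$ be step responses of stable linear systems with nonzero static gains, and fix $\sigma,\bar\sigma>0$. The cost-optimal controller*
$$w_t=\mathbb E\big[s(t-\theta)\mid z_v,\bar z_v,\ v\le t\big]$$
*has $J\le J_N^*$. An attacker who reads only $y$ has $V/N^2\to1/12$ as $N\to\infty$.*

*Proof.* Given in Appendix D. ∎

## V. Example Revisited

Consider an apartment with a monotone thermal response and a 24-hour window. Table I gives the root mean squared error obtained from the leading term of Theorem 1. The entries omit the remainder and are not simulation results.

**Table I.** Leading-order error of the best attacker.

| Budget $\Delta$ | $(\Delta/135)^{1/4}$ | Error for a 24-hour window |
|---|---|---|
| $10^{-4}$ | 0.029 | 42 min |
| $10^{-3}$ | 0.052 | 75 min |
| $10^{-2}$ | 0.093 | 134 min |

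For comparison, an attacker with no measurements has an error of 416 min.

Suppose now that the apartment also has a humidity sensor, which responds to occupancy but not to the actuator. The open-loop comparison in [1] favors securing the temperature sensor. Under temperature regulation, for large $N$, the choice reverses. An exposed humidity sensor is an open-loop record, so the attacker's error is bounded, as in Proposition 1(b). If humidity is secured and temperature is exposed, Theorem 3 gives asymptotically the largest possible error at no extra cost.

## VI. Conclusions

With a hidden ideal actuator, randomized feedback raises the mean squared error of the change time from order one to order $N^2$ at a constant excess cost. For monotone step responses and small budgets, the best trade-off is $N^2\sqrt{\Delta/135}$ to leading order, and one secret number attains it.

These guarantees concern squared error. They do not prevent an attacker from producing a short list of widely separated candidate times. We have not proved the converse for nonmonotone responses, and we make no claim for a fixed sampling period or for costs that charge actuator effort.

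## References

[1] R. Alisic, M. Molinari, P. E. Paré, H. Sandberg, "Bounding privacy leakage in smart buildings," arXiv:2003.13187.

[2] R. Alisic, M. Molinari, P. E. Paré, H. Sandberg, "Maximizing privacy in MIMO cyber-physical systems using the Chapman-Robbins bound," arXiv:2009.03850.

[3] A. Russo, A. Proutiere, "Minimizing information leakage of abrupt changes in stochastic systems," arXiv:2103.01658.

[4] T. Tanaka, M. Skoglund, H. Sandberg, K. H. Johansson, "Directed information as privacy measure in cloud-based control," arXiv:1705.02802.

[5] C. Weng, E. Nekouei, "Optimal privacy-aware co-design of quantizer and controller in networked control systems," arXiv:2604.08860.

[6] D. Chen, D. Irwin, P. Shenoy, J. Albrecht, "Combined heat and privacy: Preventing occupancy detection from smart meters," *IEEE PerCom*, 2014.

[7] B. A. Bash, D. Goeckel, D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.* 31, 2013.

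[8] E. D. Santi, G. Chen, D. Gündüz, "A square-root law for covert control of Markov decision processes," arXiv:2612.48345.

[9] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.* 19, 1970.

[10] T. Weissman, "The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels," *IEEE Trans. Inf. Theory* 56, 2010.

[11] R. O'Donnell, R. A. Servedio, "Learning monotone decision trees in polynomial time," *SIAM J. Comput.* 37, 2007.

[12] I. Benjamini, G. Kalai, O. Schramm, "Noise sensitivity of Boolean functions and applications to percolation," *Publ. Math. IHÉS* 90, 1999.

[13] I. A. Ibragimov, R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[14] R. S. Liptser, A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[15] J. M. C. Clark, "Conditions for the one-to-one correspondence between an observation process and its innovation," technical report, Imperial College, 1969.

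[16] R. L. Plackett, "Limits of the ratio of mean range to standard deviation," *Biometrika* 34, 1947.

[17] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory* 44, 1998.

## Appendix A: Preliminaries and Proof of Proposition 1

Dividing $y,s,w$ by $\pm\sigma$, we assume $\sigma=1$ and $g>0$. We take $N$ large and put $\eta=\ln^2N/N$. Paths are continuous and start at zero. Write $\|\cdot\|$ for the $L^2[0,N]$ norm, $\int b$ for the path $t\mapsto\int_0^tb_v\,dv$, and $\mathsf W$ for Wiener measure. Let $s_u=s(\cdot-u)$ and $s_\infty=0$.

For a prior $\mu$ on $[0,N]\cup\{\infty\}$, let $P^\mu$ be the law of $z=\int s_U+e$, where $U\sim\mu$ is independent of $e$. We omit the superscript on $m^\mu$, and on the maps below, when $\mu$ is uniform on $[0,N]$.

Besides Girsanov's theorem and the Itô representation theorem [14], we use two standard results, both valid for vector signals.

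- *Innovation theorem* [14, Ch. 7]. If an observation is a Brownian motion plus a bounded adapted drift, subtracting the conditional mean of the drift given the observed past leaves a Brownian motion in the observation filtration.
- *Duncan's formula* [9]. $\mathbb E\|s_U-m^\mu(z)\|^2=2I(U;z)$, where $I$ is mutual information.

The invertibility in the next lemma goes back to Clark [15].

**Lemma 1.** *The map $\Psi^\mu(z)=z-\int m^\mu(z)$ is a bijection of path space. Its inverse $Z^\mu$ is causal, Lipschitz in the supremum norm, and maps $\mathsf W$ to $P^\mu$. If $s$ is nondecreasing and $0\le b\in L^2$, then $Z^\mu(\nu+\int b)-Z^\mu(\nu)$ is a nondecreasing path.*

*Proof.* Since $s$ has bounded variation, (2) is defined for every path by integration by parts. Given $z,z'$, let $\mathrm{Cov}_{t,\lambda}$ be covariance under the law of $U$ proportional to $L_t(u,z+\lambda(z'-z))\mu(du)$. Differentiating (2) in $\lambda$ gives
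$$m_t^\mu(z')-m_t^\mu(z)=\int_0^1\mathrm{Cov}_{t,\lambda}\Big(s(t-U),\int_0^ts(v-U)\,d(z'-z)_v\Big)d\lambda.\tag{4}$$
This is at most a constant times $\sup_{v\le t}|z'_v-z_v|$ in absolute value. Picard iteration and Gronwall's inequality give a unique solution of $z=\nu+\int m^\mu(z)$, causal and Lipschitz in $\nu$. The innovation theorem identifies its law.

For the last claim, let $z,z'$ be the two solutions and write $z'-z=\int\omega$. By (4),
$$\omega_t=b_t+\int_0^tG(t,v)\omega_v\,dv,\qquad G(t,v)=\int_0^1\mathrm{Cov}_{t,\lambda}\big(s(t-U),s(v-U)\big)d\lambda.$$
Two nonincreasing functions of $U$ have nonnegative covariance, so the bounded kernel $G$ is nonnegative. The Neumann series of this Volterra equation gives $\omega\ge0$. ∎

**Lemma 2.** *For any controller, put $\xi=m(z)-w$. Then $\nu=y-\int\xi=\Psi(z)$ is a Brownian motion in the filtration of $(R,y)$. Given $R$, the path $y$ has density $\mathcal L=\exp(\int\xi\,dy-\frac12\|\xi\|^2)$ with respect to $\mathsf W$. Moreover, $J_N^*=2I(\theta;z)$ and*
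$$J-J_N^*=\mathbb E\|\xi\|^2=2\,\mathrm{KL}(P_{R,y}\,\|\,P_R\otimes\mathsf W).\tag{5}$$

*Proof.* Given $R$ and $\theta=u$, the Girsanov density of $y$ up to time $t$ is $L_t(u,z)$ times a factor free of $u$. So $m_t(z)$ is the conditional mean of $s(t-\theta)$ given $R$ and the past of $y$. Therefore
$$J=\mathbb E\|s_\theta-m(z)\|^2+\mathbb E\|\xi\|^2.$$
The first term is $2I(\theta;z)$ for every controller, and $w=m(Z(y))$ makes the second zero. The innovation and Girsanov theorems, applied given $R$, yield the claims on $\nu$ and $\mathcal L$. Taking expectations in $\ln\mathcal L=\int\xi\,d\nu+\frac12\|\xi\|^2$ completes (5). ∎

Next we define a detector. Let $h=N/\lceil N/\ln^2N\rceil$. Let $\tau(z)$ be the first grid point $ih\le N$ with $z_{ih}-z_{(i-1)h}>gh/2$, or $N$ if there is none. This is a stopping time. Adding a nondecreasing path to $z$ cannot increase it.

**Lemma 3.** *If $u\in[0,N]$ and $z=\int s_u+e$, then $u\le\tau(z)\le u+2h$ with probability at least $1-1/N$. Hence $\mathbb E|\tau(z)-u|/N\le3\eta$.*

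*Proof.* Except with probability $2Ne^{-g^2h/32}\le1/N$, every grid increment of $e$ has modulus below $gh/4$. Then no cell ending by time $u$ triggers the detector. Since $\int_0^\infty|s-g|<gh/4$ for large $N$, every cell starting at or after $u$ meets the threshold. If there is no such cell, then $N\le u+2h$. ∎

**Lemma 4.** *Let $\zeta\le N$ be a stopping time with finitely many values, for the filtration generated by the measurements and by randomness independent of $\theta$ and the noise. If $\varphi$ is bounded and $\int_t^1\varphi(t,u)\,du=0$ for every $t\in[0,1]$, then*
$$\mathbb E\big[\varphi(\zeta/N,\theta/N)\mathbf 1\{\theta>\zeta\}\big]=0.$$

*Proof.* By causality, $\mathbb P(\zeta=t\mid\theta=u)$ is the same for all $u>t$. Integrate over $u$ and sum over $t$. ∎

**Proof of Proposition 1.** Since $s-g$ is square integrable on $[0,\infty)$,
$$\|s_u-s_v\|=g\sqrt{|u-v|}+O(1),\qquad u,v\in[0,N].\tag{6}$$

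(a) Let $P_u$ be the law of $z$ given $\theta=u$. The law of $z$ dominates $N^{-1}\int_DP_u\,du$ for every unit interval $D\subset[0,N]$. Taking $D\ni\theta$ and using convexity of KL gives
$$I(\theta;z)\le\ln N+\tfrac12\sup_{|u-v|\le1}\|s_u-s_v\|^2=\ln N+O(1).\tag{7}$$
The event $\{\theta\le\tau\le\theta+2h\}$ has probability at least $1-1/N$, but at most $2h/N$ under the product of the marginals. Data processing gives $I(\theta;z)\ge(1-1/N)\ln(N/2h)-\ln2$. Apply Lemma 2.

(b) The attacker computes $z$ and maximizes $L_N(k,z)$ over integers $k\in[0,N]$. Put $k_0=\lfloor\theta\rfloor$ and $j=|k-k_0|$. Given $\theta$, the log-likelihood difference between $k$ and $k_0$ is Gaussian. By (6), its mean is $-g^2j/2+O(1+\sqrt j)$ and its variance is $g^2j+O(1+\sqrt j)$. So $k$ is selected with probability $O(e^{-g^2j/9})$, and $V=O(1)$.

(c) Let $\psi$ minimize $\|s_u-w\|$ over $u\in[0,N]$. Then $\|s_\psi-s_\theta\|\le2\|s_\theta-w\|$, so (6) gives $\mathbb E|\psi-\theta|=O(J+1)$. Finally, $(\psi-\theta)^2\le N|\psi-\theta|$. ∎

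## Appendix B: Proof of Theorem 1

Put $\delta=\sqrt\Delta\le1$. All implied constants in this appendix are absolute.

Fix a controller with $J-J_N^*\le\delta^2$. Let $P$ be its closed-loop law, extended by an independent copy $R'$ of the key. Let $Q$ be the law under which $R,R',y$ are independent and $y\sim\mathsf W$. Decode the same path with both keys:
$$z^r=y+\int w(r,y),\qquad T=\tau(z^R)/N,\qquad T'=\tau(z^{R'})/N.$$
Set $\Gamma=\frac12\mathbb E_Q|f(T)-f(T')|$.

**Lemma 5.** $V/N^2=(1+O(\sqrt\delta))\,\Gamma+O(\delta^{3/2}+\eta)$.

*Proof.* Squared Hellinger distance is at most KL divergence. So (5) and the triangle inequality in $L^2$ give
$$\big|\sqrt{\mathbb E_PX}-\sqrt{\mathbb E_QX}\big|\le\delta\tag{8}$$
for every function $X$ of $(R,R',y)$ with values in $[0,1]$.

For nonnegative numbers, write $p\approx q$ if $|p-q|=O(\sqrt\delta\,q+\delta^{3/2}+\eta)$. This relation can be chained a fixed number of times. It holds whenever $|\sqrt p-\sqrt q|\le\delta$, because then
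$$|p-q|\le2\delta\sqrt q+\delta^2\le\sqrt\delta\,q+2\delta^{3/2}.$$

Taking infima over $[0,1]$-valued $\psi$, Lemma 3 and (8) give
$$V/N^2\approx\inf_\psi\mathbb E_P(T-\psi(y))^2\approx\inf_\psi\mathbb E_Q(T-\psi(y))^2=\mathbb E_Q(T-T')_+^2.$$
The equality holds because $T,T'$ are i.i.d. given $y$ under $Q$.

The function $\varphi(t,u)=(u-t)^2-f(t)+f(u)$ satisfies $\int_t^1\varphi(t,u)\,du=0$. Lemma 4 with $\zeta=NT'$ gives
$$\mathbb E_P(\theta/N-T')_+^2=\mathbb E_P\big(f(T')-f(\theta/N)\big)_+.$$
Replacing $\theta/N$ by $T$ changes each side by $O(\eta)$. Two more uses of (8) yield
$$\mathbb E_Q(T-T')_+^2\approx\mathbb E_P(T-T')_+^2\approx\mathbb E_P(f(T')-f(T))_+\approx\mathbb E_Q(f(T')-f(T))_+=\Gamma.\qquad∎$$

**Proof of (a).** By enlarging $c$, we may assume that $\delta$ is below a small absolute constant. Use (3), that is, $w(r,y)=m^{\mu_r}(Z^{\mu_r}(y))$, with $a=\sqrt3\,\delta(1-\sqrt\delta)$.

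Given $R=r$, we have $y=\Psi^{\mu_r}(z)$ with $z\sim P^{\mu_0}$, while $\Psi^{\mu_r}$ maps $P^{\mu_r}$ to $\mathsf W$. By (5) and data processing,
$$J-J_N^*\le2\,\mathbb E\,\mathrm{KL}(\mu_0\|\mu_R)=-2\,\mathbb E\int_0^1\ln(1+R\chi(t))\,dt=\frac{a^2}3+O(a^3)\le\delta^2.$$

Under $Q$, the path $z^r$ has law $P^{\mu_r}$. Lemma 3 gives
$$\mathbb E_Q[f(T)\mid R,R']=\frac16+\frac R{\sqrt{45}}+O(\eta),$$
and likewise for $T'$. Since $\mathbb E|R-R'|=2a/3$, Jensen's inequality gives
$$\Gamma\ge\frac a{3\sqrt{45}}-O(\eta)=\frac{\delta(1-\sqrt\delta)}{\sqrt{135}}-O(\eta).$$
Lemma 5 completes the proof. ∎

The converse needs a first-order expansion for functionals that are monotone but not smooth.

**Lemma 6.** *Let $F$ be a measurable map from paths to $[0,1]$ with $F(y+\int b)\ge F(y)$ whenever $0\le b\in L^2$. Let $y$ be a Brownian motion in some filtration. Let $b$ be progressively measurable with $\|b\|$ bounded, and put $\beta^2=\mathbb E\|b\|^2$. Then*
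$$\mathbb EF\Big(y-\int b\Big)=\mathbb EF(y)-\mathbb E\Big[F(y)\int_0^Nb\,dy\Big]+O(\beta^{3/2}+\beta^2).$$

*Proof.* Write $F_b=F(y-\int b)$, $M=\int_0^N b\,dy$, and $X=M-\frac12\|b\|^2$. Girsanov's theorem gives $\mathbb Ee^X=1$ and $\mathbb E[F_be^X]=\mathbb EF_0$. The variable $e^X-1-X$ is nonnegative and has mean $\beta^2/2$. So $\mathbb E|e^X-1-M|\le\beta^2$, and
$$\big|\mathbb EF_b-\mathbb EF_0+\mathbb E[F_bM]\big|\le\beta^2.\tag{9}$$

Applying (9) to $\pm|b|$ gives $\mathbb E[F_{-|b|}-F_{|b|}]\le2(\beta+\beta^2)$. Both $F_b$ and $F_0$ lie between $F_{|b|}$ and $F_{-|b|}$, so $\mathbb E(F_b-F_0)^2\le2(\beta+\beta^2)$. By Cauchy–Schwarz, replacing $F_bM$ by $F_0M$ in (9) costs at most $\beta\sqrt{2(\beta+\beta^2)}$. ∎

**Proof of (b).** Take any controller with $J-J_N^*\le\delta^2$, and set $F(\nu)=f(\tau(Z(\nu))/N)$. By Lemma 1, and because $\tau$ and $f$ are both nonincreasing, $F$ satisfies the hypothesis of Lemma 6. Lemma 3 and Itô's representation give, under $\mathsf W$,
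$$F(y)=\mathbb EF+\int_0^NH_t(y)\,dy_t,\qquad\mathbb E\|H\|^2=\operatorname{Var}F=\frac1{45}+O(\eta).\tag{10}$$
With $\xi^r=m(z^r)-w(r,y)$, we have $\Psi(z^r)=y-\int\xi^r$. Hence $f(T)=F(y-\int\xi^R)$, and likewise for $T'$.

*Step 1: truncation.* Let $\hat\xi^r$ equal $\xi^r$ until $\int_0^t(\xi^r_v)^2dv$ reaches $\kappa=\delta^{2/3}$, and zero afterwards. Applying (8) to $\|\hat\xi^R\|^2/\kappa$ and using (5) gives
$$\big(\mathbb E_Q\|\hat\xi^R\|^2\big)^{1/2}\le\delta(1+\delta^{1/3}).\tag{11}$$
By Markov's inequality, the level $\kappa$ is reached with $Q$-probability at most $4\delta^{4/3}$.

*Step 2: monotone comparison.* Let $b^-$ and $b^+$ be the pointwise minimum and maximum of $\hat\xi^R$ and $\hat\xi^{R'}$. Then $\mathbb E_Q\|b^\pm\|^2\le8\delta^2$. Under $Q$, the path $y$ remains a Brownian motion when both keys are revealed at time zero. Monotonicity, Lemma 6 and the Itô isometry give
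$$\begin{aligned}2\Gamma&\le\mathbb E_Q\Big[F\Big(y-\int b^-\Big)-F\Big(y-\int b^+\Big)\Big]+O(\delta^{4/3})\\&=\mathbb E_Q\int_0^NH_t\,\big|\hat\xi^R_t-\hat\xi^{R'}_t\big|\,dt+O(\delta^{4/3}).\end{aligned}\tag{12}$$

*Step 3: averaging over keys.* If $X,X'$ are i.i.d. with quantile function $q$, then, as in [16],
$$\mathbb E|X-X'|=2\int_0^1(2p-1)q(p)\,dp\le\frac2{\sqrt3}\,(\mathbb EX^2)^{1/2}.$$
Apply this to $\hat\xi^R_t,\hat\xi^{R'}_t$ given $y$. Cauchy–Schwarz in (12), followed by (10) and (11), yields
$$\Gamma\le\frac1{\sqrt3}\big(\mathbb E\|H\|^2\,\mathbb E_Q\|\hat\xi^R\|^2\big)^{1/2}+O(\delta^{4/3})\le\frac\delta{\sqrt{135}}+O(\delta^{4/3}+\eta).$$
Lemma 5 completes the proof. ∎

## Appendix C: Proof of Theorem 2

*Step 1: the controller.* Fix $K$ and divide $[0,N]$ into $K$ blocks of length $n=N/K$. Write $y^j,z^j$ for the increments of $y,z$ on block $j$, viewed as paths on $[0,n]$. The key consists of independent uniform variables $p_1,\dots,p_K\in(0,1)$. Let $\pi(p)$ be the prior that is uniform on $[0,n]$ with probability $p$ and equals $\infty$ otherwise. On block $j$, apply
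$$w_{(j-1)n+t}=g_j+m_t^{\pi(p_j)}\big(Z^{\pi(p_j)}(y^j)\big),\qquad g_j=g\,\mathbf 1\{\tau(z)\le(j-1)n\}.$$
This is bounded and causal, and $y^j=\Psi^{\pi(p_j)}(z^j-\int g_j)$.

*Step 2: an ideal law.* Let $j^*$ be the block containing $\theta$. Let $Q_0^p$ and $Q_1^p$ be the images under $\Psi^{\pi(p)}$ of $\mathsf W$ and $P^{\mathrm{Unif}[0,n]}$. By Lemma 1,
$$pQ_1^p+(1-p)Q_0^p=\mathsf W.\tag{13}$$
Define a law $\tilde P$ of $(j^*,R,y)$ as follows. The index $j^*$ is uniform and independent of $R$. Given both, the blocks are independent, with law $Q_1^{p_j}$ for $j=j^*$ and $Q_0^{p_j}$ otherwise.

As $N\to\infty$, the true law is within $o(1)$ of $\tilde P$ in total variation. Indeed, Lemma 3 shows that $g_j=g\mathbf 1\{j>j^*\}$ for all $j$ with probability $1-o(1)$. With these baselines, the only difference from $\tilde P$ is the drift $s(t-\theta)-g$ after block $j^*$. Its energy tends to zero in probability, so Pinsker's inequality, applied given $\theta$, removes it.

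*Step 3: privacy under $\tilde P$.* Put $Q_i=\int_0^1Q_i^p\,dp$. For any event $E$, (13) gives
$$Q_1(E)\le\int_0^1\min\{1,\mathsf W(E)/p\}\,dp\le2\sqrt{\mathsf W(E)},$$
$$Q_0(E)\ge\int_0^1(\mathsf W(E)-p)_+\,dp=\mathsf W(E)^2/2.$$
Thus $Q_1(E)\le3Q_0(E)^{1/4}$, uniformly in $N$. So $\Lambda=dQ_1/dQ_0$ exists, and Markov's inequality gives $Q_1(\Lambda>\sqrt K)\le3K^{-1/8}$.

The posterior probability of $j^*=j$ is proportional to $\Lambda(y^j)$. Put $\lambda_j=(j-\frac12)/K-\frac12$. Then
$$\tilde{\mathbb E}\big|\tilde{\mathbb E}[\lambda_{j^*}\mid y]\big|=\mathbb E_{Q_0^{\otimes K}}\Big|\frac1K\sum_j\lambda_j\Lambda(y^j)\Big|\le\frac32K^{-1/8}+\frac12K^{-1/4}.$$
For the inequality, split $\Lambda$ according to whether it exceeds $\sqrt K$. The large part gives the first term. The small part gives a sum with mean zero, since $\sum_j\lambda_j=0$, and variance at most $1/(4\sqrt K)$.

Since $\operatorname{Var}\lambda_{j^*}=(1-K^{-2})/12$, the least mean squared error for $\lambda_{j^*}$ under $\tilde P$ is at least $1/12-O(K^{-1/8})$.

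*Step 4: cost.* Take $\xi,\nu,\mathcal L$ from Lemma 2. Under the true law,
$$\mathbb E\big[\mathcal L^{-1/2}e^{\|\xi\|^2/8}\big]=\mathbb E\exp\Big(-\frac12\int_0^N\xi\,d\nu-\frac18\|\xi\|^2\Big)=1.$$
Hence $\mathbb P(\|\xi\|^2\ge\Delta,\ \mathcal L\le e^{\Delta/8})\le e^{-\Delta/16}$.

By (13), the law of $y$ given $R$ under $\tilde P$ is at most $c(R)\mathsf W$, where $c(R)=\prod_j[p_j(1-p_j)]^{-1}$. Since $\mathcal L$ has mean one under $\mathsf W$, Step 2 and Markov's inequality give
$$\limsup_{N\to\infty}\mathbb P(\|\xi\|^2\ge\Delta)\le e^{-\Delta/16}+\mathbb E\min\{1,c(R)e^{-\Delta/8}\}=:\varepsilon_K(\Delta).$$
For fixed $K$, dominated convergence gives $\varepsilon_K(\Delta)\to0$ as $\Delta\to\infty$.

Modify the controller so that it switches to $w=m(z)$ when $\int_0^t\xi_v^2\,dv$ reaches $\Delta$. By (5), its excess cost is at most $\Delta$. Its closed-loop law agrees with the original one on $\{\|\xi\|^2<\Delta\}$. Since $|\theta/N-\frac12-\lambda_{j^*}|\le1/(2K)$, Steps 2 and 3 give
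$$\liminf_{N\to\infty}V_N(\Delta)/N^2\ge\frac1{12}-O(K^{-1/8})-\varepsilon_K(\Delta).$$
Let $\Delta\to\infty$, and then $K\to\infty$. ∎

## Appendix D: Proof of Theorem 3

Conditioning on more data cannot increase a mean squared error, so $J\le J_N^*$.

Normalize $\bar\sigma=1$. Write $\mathbf z=(z,\bar z)$ and $\mathbf g=(g,\bar g)$, where $\bar g$ is the gain of $\bar s$, and put $\rho=|\mathbf g|^2$. Let $\mathbf m$, $L$ and $\mathbf Z$ be the vector versions of $m$, $L$ and $Z$. The invertibility in Lemma 1 and the bound (7) hold with the same proofs. The innovation
$$\boldsymbol\nu=\mathbf z-\int\mathbf m=(y,\bar\nu)$$
is a planar Brownian motion whose first coordinate is the attacker's observation.

Let $\bar\nu'$ be a further independent Brownian motion. Let $NT$ and $NT'$ be the values of $\tau$ on the first coordinates of $\mathbf Z(y,\bar\nu)=\mathbf z$ and $\mathbf Z(y,\bar\nu')$. These are i.i.d. given $y$. By Lemma 3,
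$$V/N^2=\mathbb E\operatorname{Var}(T\mid y)+o(1)=\frac1{12}-\operatorname{Cov}(T,T')+o(1).\tag{14}$$
Fix $\varepsilon>0$ with $(1-\varepsilon)^3(1+\bar g^2/\rho)>1$, and put $\ell=2(1-\varepsilon)\ln N/\rho$.

*Step 1: the filter stays near zero for time $\ell$ after the arrival.* We use the change of measure familiar from detection-delay bounds [17]. Let $\mathbb E_u$ denote expectation given $\theta=u$, and $\mathbb E_\infty$ expectation with no arrival.

For $0\le v\le\ell$ and $\theta=u\le N-\ell$, the variable $\ln L_{u+v}(u,\mathbf z)$ is Gaussian. Its mean is at most $(1-\varepsilon)\ln N+O(1)$, and its variance is twice its mean. It therefore exceeds $(1-\varepsilon/2)\ln N$ with probability $o(1)$, uniformly in $u,v$. Since $\mathbf m$ is bounded,
$$\mathbb E_u|\mathbf m_{u+v}|^2\le o(1)+N^{1-\varepsilon/2}\,\mathbb E_\infty|\mathbf m_{u+v}|^2.$$
Duncan's formula and (7) give
$$\int_0^N(1-t/N)\,\mathbb E_\infty|\mathbf m_t|^2dt=\mathbb E\int_0^\theta|\mathbf m_t|^2dt=O(\ln N).$$
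With $N_1=N-N/\ln N-\ell$, it follows that
$$\frac1N\int_0^{N_1}\mathbb E_u|\mathbf m_{u+v}|^2du\le o(1)+O(N^{-\varepsilon/2}\ln^2N)\to0,$$
uniformly in $v$. Also $\mathbb P(\theta>N_1)\to0$. Hence $\ell^{-1}\int_\theta^{\theta+\ell}|\mathbf m_t|\,dt\to0$ in probability. For $k=\lfloor\theta\rfloor$, this gives
$$(\boldsymbol\nu_{k+\ell}-\boldsymbol\nu_k)/\ell\to\mathbf g\quad\text{in probability}.$$

*Step 2: the two decoded times do not coincide.* By Step 1 and Lemma 3, the following holds with probability $1-o(1)$. There is an integer $k\in[0,N-\ell]$ within $2h+1$ of $NT$ such that
$$|y_{k+\ell}-y_k|\ge(1-\varepsilon)\ell g,\qquad|\bar\nu_{k+\ell}-\bar\nu_k|\ge(1-\varepsilon)\ell|\bar g|.$$
This event depends only on $(y,\bar\nu)$, so it has the same probability for $(y,\bar\nu')$. In particular, with probability $1-o(1)$ there is an integer $k'$ within $2h+1$ of $NT'$ with $|\bar\nu'_{k'+\ell}-\bar\nu'_{k'}|\ge(1-\varepsilon)\ell|\bar g|$.

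If $N|T-T'|\le2h$, then $|k-k'|\le6h+2$. There are $O(Nh)$ such pairs. For each pair, the three increments are independent centered Gaussians of variance $\ell$. A union bound gives
$$\mathbb P(N|T-T'|\le2h)\le o(1)+O(Nh)\,N^{-(1-\varepsilon)^3(1+\bar g^2/\rho)}\to0.\tag{15}$$

*Step 3: decorrelation.* Put
$$q(t)=t(3t-2)/8,\qquad\varphi(t,u)=(t-\tfrac12)(u-\tfrac12)-q(t)-q(u).$$
Direct integration gives $\int_0^1q=0$ and $\int_t^1\varphi(t,u)\,du=0$. Apply Lemma 4 with $\zeta=NT'$, which is a stopping time for $(\mathbf z,\bar\nu')$. By Lemma 3 and (15), the events $\{\theta>NT'\}$ and $\{T>T'\}$ differ with probability $o(1)$. Since $\varphi$ is Lipschitz,
$$\mathbb E\big[\varphi(T',T)\mathbf 1\{T>T'\}\big]\to0.$$
The function $\varphi$ is symmetric, the pair $(T,T')$ is exchangeable, and $\mathbb P(T=T')\to0$. So $\mathbb E\varphi(T,T')\to0$. As $\mathbb Eq(T)\to0$ and $\mathbb ET\to\frac12$, we obtain $\operatorname{Cov}(T,T')\to0$. Substitution in (14) proves the theorem. ∎
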